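# Logistic regression with unknown groups of variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear and logistic regression are considered in a model where each of $n$ observed variables is a noisy copy of one of $s$ hidden variables. When the groups of copies are known, one averages them. It is shown that the groups need be neither known nor recoverable. From $m$ unlabeled examples one can compute a partition into at most $s$ cells whose averages estimate every combination $\sum_k A_kH_k$ of the hidden variables as accurately as the true averages do. The leading constant is one and the additive error is $\|A\|_1^2\log n/m$, up to powers of $\log m$. No separation or independence of the hidden variables is assumed. This error is proved optimal up to those powers, and under the bipartite planted clique conjecture the best polynomial time rate has exponent $1/2$. It is also shown that a prior on the weights cannot replace the grouping step. An inequality is given which limits the grouping effect of every permutation invariant penalty, convex or not. In an example with four groups, all such penalties need order $n/\log n$ examples to beat a coin flip, while grouping the variables first needs order $\log n$.

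*Keywords:* logistic regression, variable grouping, oracle inequality, sample complexity, regularization

## 1. Introduction

Correlated predictors are a standing difficulty for variable selection. If several variables measure the same quantity, selecting one of them keeps its noise, whereas averaging them reduces it. Korzeń et al. (2013) made this point in a hidden variable model and proposed two priors, GEM and LEM, which pull the weights towards a few adjustable centers. They obtained a sample complexity logarithmic in the number $n$ of variables when the assignment of variables to groups is fixed and the coefficients of the hidden variables are bounded. For an unknown assignment their counting argument gives order $n\log n$, and they left that case open.

This paper determines the cost of not knowing the groups in the hidden variable model. The main observation is that any partition which approximately fits the second moments of the variables is as useful for prediction as the true one, even if it misplaces many variables. This gives a sample complexity of $(s+\|A\|_1^2)/\epsilon$, up to logarithms, for coming within $\epsilon$ of the guarantee of the true group averages. We prove statistical and computational lower bounds for this problem. We then show that maximizing a penalized likelihood can be exponentially worse than grouping first. The closest earlier results are the following.

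Park et al. (2007) and Bühlmann et al. (2013) regress on averages of estimated clusters. Bunea et al. (2020) find the separation needed to recover the clusters exactly. Our guarantee also holds below that threshold, where recovery is impossible.

Bing et al. (2021) give finite sample prediction bounds for *latent factor regression*. With noise variances of order one, their bound for principal component regression multiplies the error $V$ of the true averages by a factor of order $1+n/m$. Their cluster based predictor needs identifiability conditions. In our bound the factor is exactly one. Up to logarithms, the term $nV/m$ is replaced by $\|A\|_1^2/m$, which is never of larger order and is much smaller when the relevant groups are small.

The *elastic net* (Zou & Hastie, 2005), *OSCAR* (Bondell & Reich, 2008) and *ordered weighted $L^1$* penalties (Figueiredo & Nowak, 2014) come, like GEM and LEM, with theorems saying that correlated variables receive similar weights. Roulet et al. (2015) constrain the weights to $s$ values and prove convergence for isotropic designs with order $n\log s$ examples. We prove a converse to the shrinkage theorems which covers all these penalties and constraints.

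Lower bounds for classes of regularizers are known for rotationally invariant methods (Ng, 2004), for coordinatewise separable penalties (Zhang et al., 2017), and for convex symmetric penalties with independent Gaussian variables (Celentano & Montanari, 2022). Ours needs neither separability nor convexity, and the penalty may be chosen after seeing the data.

Section 2 gives the model and the main lemma, Section 3 the algorithms, and Section 4 the theorems. Two examples are worked out in Section 5, and Section 6 lists what remains open.

## 2. Motivation and the hidden variable model

We observe variables
$$X_j=H_{\kappa(j)}+\xi_j,\qquad |X_j|\le 1,\qquad j=1,\dots,n,$$
where the assignment $\kappa$ is unknown and the $k$-th group has $n_k$ members. The hidden variables $H_1,\dots,H_s$ are square integrable and have an arbitrary joint law. The noise terms have mean zero and unknown variances $\sigma^2_{\kappa(j)}$. They are uncorrelated with each other and with every $H_k$.

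The target depends on $f=\sum_kA_kH_k+b$ in one of two ways.

**Linear case.** We have $|Y|\le1$, and $Y-f$ has mean zero and is uncorrelated with all $H_k$ and $\xi_j$. The risk $R$ is the mean squared error.

**Logistic case.** We have $Y\in\{-1,1\}$ and $\Pr(Y=1\mid H,X)=1/(1+e^{-f})$. The risk $R$ is the expected log-loss.

Let $R^*$ be the risk of $f$. For an affine function $g$ of $X$,
$$R(g)-R^*=E(g-f)^2\ \ \text{(linear)},\qquad R(g)-R^*\le\tfrac18E(g-f)^2\ \ \text{(logistic)}.\tag{1}$$
The second bound holds because the second derivative of the log-loss is at most $1/4$.

The *reference model* knows $\kappa$, $A$ and $b$, and replaces each hidden variable by its group average. Its weights are $a_j=A_{\kappa(j)}/n_{\kappa(j)}$, and
$$E\Big(a^TX-\sum_kA_kH_k\Big)^2=V(A):=\sum_k\frac{A_k^2\sigma_k^2}{n_k}.$$
In the linear case put $R_{\rm ref}=R^*+V(A)$, which is exactly its risk. In the logistic case put $R_{\rm ref}=R^*+V(A)/8$, which is the bound (1) on its risk.

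Let $\Sigma=E\,XX^T$. For positive semidefinite matrices write $\|z\|_S=(z^TSz)^{1/2}$ and
$$\Delta(S,S')=\max_{\|z\|_1\le1}\big|\,\|z\|_S-\|z\|_{S'}\big|.$$
We call the parts of an estimated partition *cells*, and keep the word *groups* for the true ones. A partition is **$\eta$-admissible** for $\Sigma$ if $\Delta(S,\Sigma)\le\eta$ for some positive semidefinite $S$ that is invariant under permutations of variables within cells. The true partition is $0$-admissible.

**Lemma 2.1.** *Let a partition be $\eta$-admissible for $\Sigma$, and suppose that every group of size one is a cell. For $A\in\mathbb R^s$, let $\hat a$ be obtained by averaging the reference weights $a$ over each cell. Then*
$$E\Big(\hat a^TX-\sum_kA_kH_k\Big)^2\le V(A)+200\,\eta^2\|A\|_1^2.\tag{2}$$

Appendix A.1 contains the proof. Averaging over the wrong cells introduces bias, but it also spreads the weights and so lowers the noise. The noise saved pays for the bias to first order. This is why (2) has no term linear in $\eta$ and no factor depending on $s$.

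## 3. Grouping algorithms and implementation details

The learner receives $2m$ independent examples and bounds $s$ and $B\ge1$, where $\|A\|_1\le B$ and $|b|\le B$. We assume $m,n\ge2$. Let $\hat\Sigma$ be the empirical second moment matrix of the first $m$ inputs.

### 3.1. Finding the partition

Neither of the following procedures uses labels.

**Exhaustive grouping.** Put $\eta_m^2=C_0\log(nm)\log^2m/m$, where $C_0$ is a large absolute constant. Return any partition with at most $s$ cells that is $\eta_m$-admissible for $\hat\Sigma$. If there is none, return a single cell.

**Greedy grouping.** Put $\lambda=\sqrt{2\log(2n^3)/m}$ and
$$d_S(i,j)=\max\Big\{|S_{ii}-S_{jj}|,\ \max_{l\ne i,j}|S_{il}-S_{jl}|\Big\}.$$
Choose an unassigned variable $p$ as a pivot, form a cell from all unassigned $j$ with $d_{\hat\Sigma}(p,j)\le2\lambda$, and repeat. The dissimilarity is essentially the covariance difference of Bunea et al. (2020).

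Greedy grouping takes polynomial time. Exhaustive grouping does not.

### 3.2. The final algorithm

Start from the exhaustive partition and form a finite family of predictors. Split off any set of at most $s$ variables as cells of their own. Then take every affine function of the cell averages whose coefficients and intercept are multiples of $1/m$ in $[-B,B]$. In the linear case, clip the predictions to $[-1,1]$. The family has $N\le(n+1)^s(2Bm+1)^{2s+1}$ members.

Apply the progressive mixture rule to this family and the last $m$ examples. The rule averages, over $i=0,\dots,m$, the exponentially weighted mixtures computed from the first $i$ of these examples. Its expected risk is at most
$$\min_gR(g)+\frac{c\log N}{m+1},\tag{3}$$
where the minimum is over the family, $c=1$ for the log-loss, and $c=8$ for the squared loss on $[-1,1]$ (see Juditsky et al., 2008).

## 4. Theoretical properties

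We give the upper bounds first, then the lower bounds for all learners, and finally the limits of priors on weights. In Sections 4.1 and 4.2, $C$ is an absolute constant.

### 4.1. Oracle inequalities

**Theorem 4.1.** *Suppose all groups have at least two members.*

1. *With probability at least $1-1/m$, exhaustive grouping returns at most $s$ cells such that, simultaneously for all $A\in\mathbb R^s$,*
$$E\Big(\hat a^TX-\sum_kA_kH_k\Big)^2\le V(A)+C\|A\|_1^2\,\frac{\log(nm)\log^2m}{m}.$$
2. *With probability at least $1-1/n$, greedy grouping has the same property with remainder $C\|A\|_1^2\sqrt{\log n/m}$. On the same event it returns the true groups if $E(H_k-H_l)^2>8\lambda$ for all $k\ne l$.*

Here the expectation is over a new example. One partition thus serves every target that is a linear function of the hidden variables.

**Theorem 4.2.** *For arbitrary group sizes, in both the linear and the logistic case, the algorithm of Section 3.2 has expected risk at most*
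$$R_{\rm ref}+C\,\frac{(s+B^2\log^2m)\log(nmB)}{m}.\tag{4}$$

Both theorems are proved in Appendix A.2. Although there are about $s^n$ assignments, $n$ enters (4) only through a logarithm.

For comparison, logistic regression constrained to an $L^1$ ball has expected risk at most $R_{\rm ref}+CB\sqrt{\log n/m}$ (Kakade et al., 2008). Up to logarithms, this gives a sample complexity of $B^2/\epsilon^2$, whereas (4) gives $(s+B^2)/\epsilon$.

### 4.2. Lower bounds on sample complexity

The term $s/m$ in (4) is the usual cost of fitting $s$ coefficients. The next theorem shows that the other term is necessary, up to powers of $\log m$.

Its second part uses the *bipartite planted clique conjecture* (Brennan & Bresler, 2020, Conjecture 2.3). Let $N_1,N_2$ be polynomially related and $k_i=o(\sqrt{N_i})$. The conjecture says that no polynomial time test distinguishes a uniform $N_1\times N_2$ sign matrix from one in which a random $k_1\times k_2$ submatrix has been set to $+1$.

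**Theorem 4.3.** *Consider the logistic case with two independent hidden variables, and learners that use $m$ examples.*

1. *Let $m$ exceed an absolute constant, $n\ge m^3$ and $1\le B^2\le m/\log n$. For every learner there is an instance with $\|A\|_1=B$ and $b=0$ on which its expected risk is at least $R_{\rm ref}+B^2\log n/(800m)$.*
2. *Assume the conjecture and fix $\epsilon>0$. No polynomial time learner has expected risk at most $R_{\rm ref}+m^{-1/2-\epsilon}$ for all large $m$ and all instances with $n=m^3$ and $B=1$.*

The proof is in Appendix A.3. For bounded $s$ and $B$, the cost of unknown groups is therefore $1/m$ statistically and, under the conjecture, $m^{-1/2}$ in polynomial time, up to factors $m^{o(1)}$.

### 4.3. A converse to the shrinkage theorems

We now ask whether a prior on the weights can do the grouping by itself. For a sample $(x_i,y_i)_{i\le m}$ with $y_i=\pm1$, consider the criterion
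$$\sum_{i=1}^m\log\big(1+e^{-y_i(w^Tx_i+b)}\big)+\Omega(w),\tag{5}$$
where $\Omega$ takes values in $\mathbb R\cup\{+\infty\}$ and is invariant under permutations of coordinates. Examples are the GEM penalty $\gamma\sum_j\min_k(w_j-c_k)^2$, the LEM penalty $\gamma\sum_j\min_k|w_j-c_k|$, and the other grouping penalties named in the introduction.

Call $w$ **undominated** if no rearrangement $w'$ of its coordinates satisfies $y_ix_i^Tw'>y_ix_i^Tw$ for all $i$. Every minimizer of (5) with a finite value is undominated. This stays true however $\Omega$ is chosen, for instance by optimizing the centers, by cross-validation, or with knowledge of the true distribution. It also holds for any other strictly decreasing loss.

In this subsection the noise terms are independent, identically distributed, and independent of $(H,Y)$. Their law has a bounded density and is a Lipschitz image of the normal law. The uniform law on a symmetric interval is an example. Constants may depend on this law.

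Let $P$ average a vector over the true groups. Let $\mathsf H$ be the $m\times n$ matrix whose entry $(i,j)$ is the value of $H_{\kappa(j)}$ in example $i$. Put
$$\omega=\sqrt{\frac{m\log n}{n}}+\Big(\frac sn\Big)^{1/4}.$$

**Theorem 4.4.** *Let $2\le m\le n$. With probability at least $1-1/n$ the following holds for every nonconstant undominated $w$. If $v=w-\bar w\mathbf 1$, where $\bar w$ is the mean weight, then*
$$\left(\frac{\|Pv\|_1}{\sqrt n\,\|v\|_2}\right)^3\le C\omega+C\,\frac{\|\mathsf Hv\|_2}{\sqrt n\,\|v\|_2}.\tag{6}$$

The proof is in Appendix A.4. The ratio on the left measures how far the weights follow the groups. It equals one if $v$ takes two opposite values and is constant on groups, and zero if all groups have the same mean weight.

When $\omega$ is small, (6) allows a substantial grouping effect only if the hidden part of $v^TX$ exceeds its noise part by a factor of order $\sqrt{n/m}$. In the artificial dataset of Korzeń et al. (2013) that factor is of order $\sqrt n$, so their experiment lies in the favorable regime. The next theorem treats the opposite regime, in which each variable is only weakly related to the label.

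**Theorem 4.5.** *Let $2\le m\le n$, $EY=0$ and $EH_k=0$ for all $k$. Suppose that, for a constant $K$,*

1. *every linear combination $Z$ of the $H_k$ satisfies $(E|Z|^q)^{1/q}\le K\sqrt q\,(EZ^2)^{1/2}$ for all $q\ge2$;*
2. *$|E(YX_j)|\le K/\sqrt n$ for all $j$;*
3. *$\sum_jE(YX_j)=0$ and $E\big(\sum_jH_{\kappa(j)}\big)^2\le K^2n$.*

*Then, with probability at least $1-3/n$, every undominated $w$ has log-loss risk at least $\log2-C\omega^{2/3}$, whatever the intercept. Here $C$ also depends on $K$.*

The proof is in Appendix A.5. Condition 3 says that the plain sum of all variables is neither informative nor unusually large. The risk of a coin flip is $\log 2$.

## 5. Examples

Let $F_1,F_2,\dots$ be independent uniform signs and let $\Lambda\ge1$ be a constant. The noise is uniform on a fixed symmetric interval inside $[-\frac14,\frac14]$, the labels are logistic, and $n$ is large.

**Example 1 (four groups).** The groups have size $n/4$ and are indexed by $p,q\in\{-1,1\}$. Put
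$$H_{pq}=\frac{pF_1+qF_2}{4}+\frac{\Lambda^2}{\sqrt n}\,pq\,F_3,\qquad f=\Lambda F_3.$$
With a short noise interval, variables in the same group have correlation above $0.99$.

**Example 2 (independent hidden variables).** For an even $t$, take $s=t^2$ groups of size $t$, so that $n=t^3$. Put
$$H_k=\frac{\Lambda^2}{\sqrt t}F_k,\qquad f=\frac{\Lambda}{\sqrt s}\sum_k(-1)^kF_k.$$

In both examples the reference weights are $\pm1/(\Lambda\sqrt n)$. The GEM and LEM penalties with two suitable centers therefore vanish on them.

**Corollary 5.1.** *For every $\epsilon>0$ there are constants $\Lambda,c,C$ such that the following holds for large $n$.*

1. *In both examples, if $2\le m\le cn/\log n$, then with probability at least $1-3/n$ every minimizer of every criterion (5) has risk at least $\log2-\epsilon$.*
2. *Let $m=\lceil C\log n\rceil$ in Example 1 and $m=\lceil Cn^{2/3}\log n\rceil$ in Example 2. Greedy grouping finds the true groups with probability at least $1-1/n$. Given the groups, a polynomial time fit on $m$ further examples has expected risk at most $\epsilon$.*

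The proof is in Appendix A.5.

## 6. Conclusions and future research

In the hidden variable model, averaging keeps its full benefit when the groups are unknown, apart from an additive term of order $\|A\|_1^2\log n/m$ up to powers of $\log m$. The information about the groups lies in the second moments of the variables. A symmetric prior on the weights can miss it even when the prior describes the reference weights exactly.

Several questions remain. Theorems 4.4 and 4.5 concern minimizers of (5). They do not cover the local optima at which an alternating algorithm may stop, nor penalties built from the correlation matrix. The factor $\log^2m$ in (4) may not be optimal. It is also open whether $s$ in (4) can be replaced by the number of nonzero coefficients $A_k$.

## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 2.1

*Proof.* Write $\sigma_j$ for $\sigma_{\kappa(j)}$, $e_j$ for the coordinate vectors, and $B=\|A\|_1=\|a\|_1$. Let $S$ be an invariant matrix with $\Delta(S,\Sigma)\le\eta$.

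If $j$ is alone in its cell, put $\tau_j=\sigma_j$. Otherwise put $\tau_j=\|e_j-e_i\|_S/\sqrt2$, where $i$ is another member of the cell. By invariance, $\tau$ is constant on cells, and $S-\operatorname{diag}(\tau_j^2)$ is constant on each block formed by a pair of cells. Hence
$$\|z\|_S^2=\sum_j\tau_j^2z_j^2\quad\text{whenever $z$ sums to zero on every cell.}\tag{A.1}$$

We claim that $|\tau_j-\sigma_j|\le5\eta$. We may assume that $j$ has a cellmate $i$. By hypothesis its group then contains some $j'\ne j$, and $\|e_j-e_{j'}\|_\Sigma=\sqrt2\sigma_j$. If $j'$ is in the cell of $j$, then $\sqrt2|\tau_j-\sigma_j|\le2\eta$. Otherwise $i,j,j'$ are distinct. Exchanging $i$ and $j$ preserves $S$, and exchanging $j$ and $j'$ preserves $\Sigma$. Therefore
$$\sqrt2\sigma_j\approx\|e_j-e_{j'}\|_S=\|e_i-e_{j'}\|_S\approx\|e_i-e_{j'}\|_\Sigma=\|e_i-e_j\|_\Sigma\approx\sqrt2\tau_j,$$
where each $\approx$ has error at most $2\eta$. The claim follows, and with it
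$$|\tau_j^2-\sigma_j^2|\le10\eta\tau_j+25\eta^2.\tag{A.2}$$

Put $z=a-\hat a$ and $\nu^2=\sum_j\tau_j^2z_j^2$. The vector $z$ sums to zero on cells. Averaging contracts the $L^1$ norm and is an orthogonal projection, so $\|z\|_1\le2B$ and $\|z\|_2\le\|a\|_2\le B$. Since $\hat a^TX-\sum_kA_kH_k=a^T\xi-z^TX$, the left side of (2) equals
$$V(A)-2\sum_j\sigma_j^2a_jz_j+\|z\|_\Sigma^2.\tag{A.3}$$

The numbers $\tau_j^2\hat a_j$ are constant on cells, so $\sum_j\tau_j^2a_jz_j=\nu^2$. By (A.2) and the Cauchy–Schwarz inequality,
$$\sum_j\sigma_j^2a_jz_j\ge\nu^2-10\eta B\nu-25\eta^2B^2.$$
By (A.1) and admissibility, $\|z\|_\Sigma\le\nu+2\eta B$. Thus (A.3) is at most
$$V(A)-\nu^2+24\eta B\nu+54\eta^2B^2\le V(A)+198\eta^2B^2.\qquad\square$$

### Appendix A.2. Proofs of the oracle inequalities

We use Theorem 1.1 of Brugiapaglia et al. (2021), which for $\|X\|_\infty\le1$ reads as follows. There are absolute constants $\delta_0\in(0,1)$ and $c_0,c_1>0$ with this property. If $T\subseteq\{\|z\|_1\le\sqrt q\}$, $0<\delta<\delta_0$ and $m\ge c_0\delta^{-2}q\log(en)\log^2(q/\delta)$, then with probability at least $1-2e^{-\delta^2m/q}$,
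$$\sup_{z\in T}\big|\|z\|_{\hat\Sigma}^2-\|z\|_\Sigma^2\big|\le c_1\delta\Big(1+\sup_{z\in T}\|z\|_\Sigma^2\Big).$$

*Proof of Theorem 4.1, part 1.* We show that
$$\Pr\big(\Delta(\hat\Sigma,\Sigma)>\eta_m\big)\le1/m.\tag{A.4}$$
Let $\epsilon^2=C_1\log(nm)\log^2m/m$ with $C_1$ large. Since $\Delta(\hat\Sigma,\Sigma)\le1$ always, we may assume $\epsilon\le\delta_0/2$.

For each $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge2\epsilon/\delta_0$, apply the cited theorem with
$$T=\{z/r:\|z\|_1\le1,\ \|z\|_\Sigma\le r\},\qquad q=r^{-2},\qquad\delta=\epsilon/r.$$
Its condition holds because $\delta^2/q=\epsilon^2$ and $1\le q/\delta\le\epsilon^{-2}\le m$. There are at most $1+\log_2m$ values of $r$. So with probability at least $1-1/m$, for all these $r$,
$$\big|\|z\|_{\hat\Sigma}^2-\|z\|_\Sigma^2\big|\le2c_1\epsilon r\quad\text{whenever }\|z\|_1\le1,\ \|z\|_\Sigma\le r.$$

Given $z$ with $\|z\|_1\le1$, take the smallest such $r\ge\|z\|_\Sigma$. If $\|z\|_\Sigma>r/2$, the two norms differ by at most $4c_1\epsilon$. Otherwise $r<4\epsilon/\delta_0$, and they differ by at most $\sqrt{2c_1\epsilon r}\le\epsilon\sqrt{8c_1/\delta_0}$. This proves (A.4) for a large $C_0$.

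When $\Delta(\hat\Sigma,\Sigma)\le\eta_m$, the true partition is $\eta_m$-admissible for $\hat\Sigma$, so the search succeeds. By the triangle inequality its output is $2\eta_m$-admissible for $\Sigma$. Lemma 2.1 finishes the proof. $\square$

*Proof of Theorem 4.1, part 2.* By Hoeffding's inequality, with probability at least $1-1/n$ all entries of $\hat\Sigma-\Sigma$ are at most $\lambda$ in absolute value. Then $|d_{\hat\Sigma}-d_\Sigma|\le2\lambda$. Since $d_\Sigma$ vanishes within groups, each cell absorbs all unassigned members of its pivot's group. There are therefore at most $s$ cells.

The number $d_\Sigma(i,j)$ is the largest change in an entry of $\Sigma$ when $i$ and $j$ are exchanged. It is at most $4\lambda$ for a pivot and a member of its cell. Any transposition within a cell is a product of at most three such exchanges, so it changes entries by at most $12\lambda$.

Two transpositions within cells suffice to move a pair of indices to its image under any cell preserving permutation. Hence the average $S$ of $\Sigma$ over these permutations is within $24\lambda$ of $\Sigma$ entrywise. It is invariant and positive semidefinite, and $\Delta(S,\Sigma)^2\le24\lambda$. Lemma 2.1 gives the stated remainder.

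Finally, suppose a pivot $p$ from group $k$ shares its cell with $j$ from group $l\ne k$. Choose other members $p',j'$ of these two groups. Then
$$E(H_k-H_l)^2=(\Sigma_{pp'}-\Sigma_{jp'})+(\Sigma_{jj'}-\Sigma_{pj'})\le8\lambda.$$
Under the separation condition this is impossible, so the cells are the groups. $\square$

*Proof of Theorem 4.2.* Suppose $\Delta(\hat\Sigma,\Sigma)\le\eta_m$. Split off the groups of size one, of which there are at most $s$. A refinement of an admissible partition is admissible with the same matrix $S$. By Lemma 2.1 and (1),
$$R(\hat a^TX+b)\le R_{\rm ref}+800\eta_m^2B^2.$$

The coefficient of a cell average in $\hat a^TX$ is the sum of $a_j$ over that cell, so it lies in $[-B,B]$. Rounding the coefficients and the intercept towards zero changes the prediction by at most $(2s+1)/m$. The log-loss is $1$-Lipschitz. Clipping does not increase the squared loss, and makes it $4$-Lipschitz. So the family contains a predictor with risk at most $R_{\rm ref}+800\eta_m^2B^2+4(2s+1)/m$.

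On the complementary event, which has probability at most $1/m$, the family still contains the zero predictor, whose risk is at most one. The last $m$ examples are independent of the family, so (3) gives (4). $\square$

### Appendix A.3. Proof of Theorem 4.3

In both parts $H_2=0$, and the variables of the second group are independent uniform signs.

*Proof of part 1.* We use the standard second moment method for sparse mixtures. Put $\delta^2=\log n/(4(m+1))$ and $t=\lceil13/\delta^2\rceil$, so that $B\delta\le1/2$. Let $U$ be a uniform sign, $H_1=\delta U$ and $A=(B,0)$. The first group $G$ is a uniformly random set of size $t$. Given $U$, the label and the signs $X_j$ are independent, with $E(X_j\mid U)=H_{\kappa(j)}$. Then $V(A)/8\le B^2\delta^2/104$.

Let $P_1$ be the law of $m+1$ triples $(U,Y,X)$, averaged over $G$. The last triple is the test example. Let $P_0$ be the same law with all inputs replaced by independent uniform signs. For fixed $G$ the likelihood ratio is $\prod_i\prod_{j\in G}(1+\delta U_ix_{ij})$. With $G'$ an independent copy of $G$,
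$$1+\chi^2(P_1,P_0)=E(1+\delta^2)^{(m+1)|G\cap G'|}\le E\,n^{|G\cap G'|/4}\le\exp(t^2n^{-3/4}).$$
The last step compares sampling without and with replacement (Hoeffding, 1963, Theorem 4). Since $t=O(m)$ and $n\ge m^3$, the total variation distance is at most $1/4$ for large $m$.

Let $\hat p$ be the predicted probability that the test label is $1$. Under $P_0$ it is independent of the test value of $U$. So the event $U(\hat p-\frac12)\le0$ has probability at least $1/2$ under $P_0$, and at least $1/4$ under $P_1$.

The true probability is $\frac12+qU$ with $q=\frac12\tanh(B\delta/2)\ge B\delta/5$. By Pinsker's inequality, the expected risk averaged over $G$ exceeds $R^*$ by at least $2q^2/4\ge B^2\delta^2/50$. For some $G$ it therefore exceeds $R_{\rm ref}$ by at least $B^2\delta^2/100\ge B^2\log n/(800m)$. $\square$

*Proof of part 2.* The reduction follows the use of planted cliques for sparse principal components (Berthet & Rigollet, 2013). The device of treating one column as the response is from Bresler et al. (2018).

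Suppose such a learner exists. We may take $\epsilon<1/2$. Put
$$N_1=m\lceil\log m\rceil,\quad k_1=\lceil N_1m^{-(1+\epsilon)/2}\rceil,\quad N_2=n+1,\quad k_2=m+1,\quad p=k_1/N_1.$$
These parameters are covered by the conjecture. Keep the first $2m$ rows of the matrix. In the planted case, the indicators of the planted rows among them are within total variation $O(m/N_1)=o(1)$ of independent Bernoulli($p$) variables (Diaconis & Freedman, 1980). We may treat them as such.

For each column, create labels by flipping its entries independently with probability $1/(1+e)$. Use the other $n$ columns as inputs, train on the first $m$ rows, and compute
$$L=\prod_{i=m+1}^{2m}2\hat p(y_i\mid x_i).$$
Declare the matrix planted if $L\ge n^2$ for some column. For a uniform matrix $EL=1$, so this happens with probability at most $(n+1)/n^2$.

Now take a planted column, and let $H_1$ indicate that a row is planted. The examples follow our logistic model with $A=(1,0)$, $b=0$ and $n_1=m$. Thus $V(A)\le1/m$, and the learner's expected risk is $R^*+o(p)$. Let $p^*$ be the true conditional law of the label, and write $\log L=Z_1-Z_2$ with
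$$Z_1=\sum_i\log\big(2p^*(y_i\mid H_{1,i})\big),\qquad Z_2=\sum_i\log\frac{p^*(y_i\mid H_{1,i})}{\hat p(y_i\mid x_i)}.$$

The summands of $Z_1$ are independent and bounded, and vanish on rows that are not planted. So $EZ_1=c_2pm$ for an absolute $c_2>0$, and $\operatorname{Var}Z_1=O(pm)$. Also $EZ_2=o(pm)$ and $Ee^{-Z_2}=1$. The second identity bounds the mean of the negative part of $Z_2$ by one, so $E|Z_2|=o(pm)$.

With probability tending to one, $\log L\ge c_2pm/2>2\log n$. This contradicts the conjecture. $\square$

### Appendix A.4. Proof of Theorem 4.4

*Proof.* Write the data matrix as $\mathsf X=\mathsf H+\Xi$, where $\Xi$ is the noise. We show that if (6) fails, then some rearrangement of $w$ increases all margins.

**Step 1: scores of the noise.** For a unit vector $\beta\in\mathbb R^m$, the entries of $\phi=\Xi^T\beta$ are independent with a common law $\mu$. Let $\Gamma$ be its quantile function. The density of $\mu$ is at most $M$, where $M$ is $\sqrt2$ times the bound on the noise density (Rudelson & Vershynin, 2015, Theorem 1.2). Hence $\Gamma(t)-t/M$ is nondecreasing.

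Let $\mu_k$ be the empirical law of $\phi$ on group $k$. With $W_2$ the quadratic Wasserstein distance, put
$$D(\beta)^2=\sum_k\frac{n_k}{n}W_2^2(\mu_k,\mu).$$
We claim that with probability at least $1-1/n$,
$$\sup_\beta D(\beta)\le C\omega.\tag{A.5}$$

Let $F_k,F$ be the distribution functions of $\mu_k,\mu$. The quantile coupling and the inequality $(x-x')^2\le2\big|x|x|-x'|x'|\big|$ give
$$W_2^2(\mu_k,\mu)\le4\int|x|\,|F_k(x)-F(x)|\,dx.$$
We have $E|F_k-F|\le\sqrt{F(1-F)/n_k}$, and $\mu$ is sub-Gaussian uniformly in $\beta$. So $ED(\beta)^2\le C\sum_k\sqrt{n_k}/n\le C\sqrt{s/n}$.

For fixed $\beta$, $D$ is an $n^{-1/2}$-Lipschitz function of $\phi$. It is therefore a $Cn^{-1/2}$-Lipschitz function of the normal variables that generate $\Xi$. Gaussian concentration gives $\Pr(D>ED+x)\le e^{-cnx^2}$.

Finally, $|X_j|\le1$ forces $|\xi_j|\le2$, so $D$ is $4\sqrt m$-Lipschitz in $\beta$. A union bound over a $1/n$-net of the sphere with at most $(3n)^m$ points proves (A.5). From now on we fix a sample for which it holds.

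**Step 2: an improvement for each weighting of the examples.** Adding a constant to all weights, or multiplying them by a positive number, preserves being undominated. So assume that $v$ is undominated, $\sum_jv_j=0$ and $\|v\|_2^2=n$. Put $\rho=\|Pv\|_1/n$, which we may assume positive. Let $\Pi$ be the convex hull of the rearrangements of $v$.

Fix $\beta$. Draw a group $I$ with probabilities $n_k/n$, and an independent $T$ uniform on $(0,1)$. Let $J$ be the member of group $I$ whose score $\phi_j$ has rank $\lceil n_IT\rceil$ in increasing order, with ties broken arbitrarily. In this step, expectations refer to $(I,T)$. The index $J$ is uniform on $\{1,\dots,n\}$, and $E(\phi_J-\Gamma(T))^2=D(\beta)^2$.

Let $W=v_J$, and let $W'$ be the quantile function of $W$ evaluated at $T$. Then $W'$ has the law of $W$ and is independent of $I$. Define $u_j=E(W'\mid J=j)$. By Jensen's inequality $u$ is majorized by $v$, so $u\in\Pi$. Its group means equal $EW'=0$, so $\mathsf Hu=0$. Moreover,
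$$\frac1n\phi^T(u-v)=E(W'-W)\phi_J\ge E(W'-W)\Gamma(T)-2D(\beta)\ge\frac1ME(W'-W)T-2D(\beta).$$
The last step is the rearrangement inequality for the nondecreasing function $\Gamma(t)-t/M$.

For real $x$, the events $\{W'>x\}$ and $\{W>x\}$ have equal probability. Up to a null set, the first has the form $\{T>t_x\}$. Let $p_x$ be the common probability of their two set differences. These differences lie on opposite sides of $t_x$, so
$$E\big(1_{W'>x}-1_{W>x}\big)T=E\big(1_{W'>x}-1_{W>x}\big)(T-t_x)\ge p_x^2.$$
Integrating over $x$ gives $E(W'-W)T\ge\int p_x^2\,dx$. On the other hand,
$$2\int p_x\,dx=E|W-W'|\ge E\big|E(W-W'\mid I)\big|=\rho.$$

Since $EW^2=1$, we have $p_x\le x^{-2}$. So the interval $|x|\le8/\rho$ contributes at least $\rho/4$ to $\int p_x\,dx$. The Cauchy–Schwarz inequality now gives $\int p_x^2\,dx\ge\rho^3/256$. We conclude that for every unit $\beta$,
$$\max_{u\in\Pi}\beta^T\mathsf X(u-v)\ge Q:=n\Big(\frac{\rho^3}{256M}-C\omega\Big)-\|\mathsf Hv\|_2.\tag{A.6}$$

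**Step 3: one improvement for all examples.** If $Q\le0$, then (6) holds. Otherwise, for a probability vector $\alpha$, apply (A.6) with $\beta_i=\alpha_iy_i/\|\alpha\|_2$ and use $\|\alpha\|_2\ge m^{-1/2}$. The minimax theorem then gives a single $u\in\Pi$ such that
$$y_ix_i^T(u-v)\ge Q/\sqrt m\quad\text{for all }i.\tag{A.7}$$

**Step 4: rounding to a rearrangement.** We use pipage rounding with a concave potential (Ageev & Sviridenko, 2004; Harvey & Olver, 2014). With $\theta=\sqrt{\log m/n}$, put
$$\Psi(z)=\log\sum_i\exp\big(\theta y_ix_i^T(u-z)\big)-\theta^2\|z\|_2^2.$$
Along a direction $e_j-e_{j'}$, the second derivative of the first term is $\theta^2$ times the variance of a variable with values in $[-2,2]$. The second derivative of the other term is $-4\theta^2$. So $\Psi$ is concave along these directions, and every edge of $\Pi$ has such a direction.

From a relative interior point of a face of positive dimension, we can thus move parallel to one of its edges and reach a smaller face without increasing $\Psi$. Starting at $u$, we arrive at a vertex $v'$ with $\Psi(v')\le\Psi(u)\le\log m$. This vertex is a rearrangement of $v$, and
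$$\max_iy_ix_i^T(u-v')\le\frac{\log m}{\theta}+\theta n=2\sqrt{n\log m}.$$

Since $v$ is undominated, (A.7) forces $Q\le2\sqrt{mn\log m}\le2n\omega$. By the definition of $Q$, this is (6). $\square$

### Appendix A.5. Proofs of Theorem 4.5 and Corollary 5.1

*Proof of Theorem 4.5.* Write $h(v)^2=E(\sum_jv_jH_{\kappa(j)})^2$. Express the hidden variables in an orthonormal basis of their span. By condition 1, the basis variables form an isotropic sub-Gaussian vector of dimension at most $s$. The operator norm of $m$ independent such rows is at most $C(\sqrt m+\sqrt s+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1). So with probability at least $1-2/n$,
$$\|\mathsf Hv\|_2\le C\big(\sqrt{m\log n}+\sqrt s\big)h(v)\le C\omega\sqrt n\,h(v)\quad\text{for all }v.$$

Assume this and the conclusion of Theorem 4.4. For an undominated $w$, put $L^2=E(w^TX)^2=h(w)^2+\sigma^2\|w\|_2^2$, where $\sigma^2$ is the noise variance. We claim that
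$$|E(Yw^TX)|\le C\omega^{1/3}L.\tag{A.8}$$

For constant $w$ the left side vanishes by condition 3. Otherwise scale $w$ so that $v=w-\bar w\mathbf 1$ has $\|v\|_2^2=n$. Then $\sqrt n\le CL$ and $|\bar w|\sqrt n\le CL$. Condition 3 gives $h(v)\le h(w)+K|\bar w|\sqrt n\le CL$. With $\rho=\|Pv\|_1/n$, inequality (6) now yields $\rho^3\le C\omega L/\sqrt n$.

The numbers $E(YX_j)$ are constant on groups and sum to zero. By condition 2,
$$|E(Yw^TX)|\le K\sqrt n\,\rho\le C(\omega nL)^{1/3}\le C\omega^{1/3}L,$$
which proves (A.8).

Let $g=w^TX+b$. The variable $w^TX$ has mean zero and fourth moment at most $CL^4$. So $E|g|\ge\frac12E|w^TX|\ge cL$. As $EY=0$, we get $E(Yg)\le\epsilon E|g|$ with $\epsilon=C\omega^{1/3}$.

The theorem is trivial if $\epsilon>1$. Otherwise put $x=E|g|/2$. By Jensen's inequality,
$$R(g)=\log2-\tfrac12E(Yg)+E\log\cosh(g/2)\ge\log2-(\epsilon x-\log\cosh x).$$
The supremum of the bracket over $x$ is $\frac{1+\epsilon}2\log(1+\epsilon)+\frac{1-\epsilon}2\log(1-\epsilon)\le\epsilon^2$. $\square$

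*Proof of Corollary 5.1.* In both examples $V(A)=\sigma^2/\Lambda^2$. We can fix $\Lambda$ so that $R_{\rm ref}\le\epsilon/2$ for large $n$, using the central limit theorem in Example 2.

Both examples have $EY=0$. Condition 1 of Theorem 4.5 is Khintchine's inequality. In Example 1, $\sum_jH_{\kappa(j)}=0$ and $|E(YX_j)|\le\Lambda^2/\sqrt n$, which gives conditions 2 and 3.

In Example 2, symmetry gives $E(YF_k)=(-1)^kr$ for some $r$, and Bessel's inequality gives $sr^2\le1$. So the numbers $E(YX_j)$ sum to zero and are at most $\Lambda^2/\sqrt n$ in absolute value. Also $E(\sum_jH_{\kappa(j)})^2=\Lambda^4n$. Since $s/n\to0$ in both examples, part 1 follows from Theorem 4.5.

For part 2, the squared distances between hidden variables are at least $1/4$ in Example 1 and equal $2\Lambda^4/t$ in Example 2. They exceed $8\lambda$ for the stated $m$, so Theorem 4.1 gives the true groups.

In Example 1, apply (3) to the grid of affine functions of the four averages, with $B=\sqrt n$. The grid has polynomial size, and the expected risk is at most $R_{\rm ref}+O(\log(nm)/m)$.

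In Example 2, multiply the group averages by $\sqrt t$. The resulting feature vector has mean squared norm $O(s)$, and the reference coefficients have Euclidean norm $1/\Lambda\le1$. Averaged projected stochastic gradient descent on the unit ball has expected risk at most $R_{\rm ref}+O(\sqrt{s/m})$ (Nemirovski et al., 2009).

Both bounds are at most $\epsilon$ when $C$ is large. $\square$
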